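# On Chaos and Universality in the Wasserstein Distributionally Robust Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust (DR) Kalman filter of Jang, Hakobyan and Yang replaces its prior covariance at every step by the least favorable one in a Wasserstein ball. Its gains come from an autonomous Riccati-type recursion, which has been studied with the aim of proving convergence. We ask which dynamical systems this recursion can realize. For stationary nominal noise and no ambiguity in the measurement noise, we show that it is universal. Every smooth scalar delay recursion on a cube is realized, up to an arbitrarily $C^r$-small perturbation, by the filter of an observable time-invariant system with nilpotent state matrix, and every initial covariance enters the embedded cube in finitely many steps. Every smooth diffeomorphism of a closed manifold occurs on an attractor up to a small perturbation, and every Anosov diffeomorphism occurs exactly, up to topological conjugacy. The state dimension depends on the target and the accuracy. Chaos itself needs only two states and one output: we give an open set of such filters with positive topological entropy and orbits of every period. In all our constructions, the radius is large compared with the smallest standard deviation of the process noise.

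## 1 Introduction

The Kalman gain of a time-invariant system has simple long-run behavior. Under controllability and observability, an iterate of the Riccati map is a contraction [1], so the filter forgets its initial covariance and can be replaced by a constant-gain filter.

Much work has gone into extending this picture to robust filters. Contraction arguments have been developed for risk-sensitive filters [2] and for divergence-based minimax filters with small tolerance [3, 4].

Wasserstein ambiguity entered Kalman filtering in [5], and the static estimation problem with separate balls for the prior and the noise was solved in [6]. Jang, Hakobyan and Yang [7] apply the estimator of [6] recursively, introduce the resulting *DR Riccati equation*, and propose a bound $\theta_{\max}$ on the radius for its convergence. Other formulations place the ball around the noise of a single stage [8] or of the whole horizon [9, 10]. We study the recursion of [7].

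These works do not describe what a robust Riccati recursion does when it fails to converge. One might expect few possibilities, since each step solves a convex program with a unique solution and then applies the ordinary Riccati map. We therefore ask: *which dynamical systems occur as the gain dynamics of a DR Kalman filter?*

We prove that, up to arbitrarily small perturbations, all smooth delay recursions on cubes and all diffeomorphisms of closed manifolds occur. This is so even for systems whose standard Kalman filter reaches its steady state in finite time. For example, the DR gain can follow Arnold's cat map on an attracting torus. A single system can also pass through any finite list of approximately prescribed delay recursions as the radius grows, so convergence is in general not governed by one critical radius. In addition, we show that two is the smallest state dimension that allows chaos. A three-state variant is chaotic at a radius below $\theta_{\max}$, so [7, Theorem 2] does not hold as stated in the version cited.

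To our knowledge, the closest earlier result is that of Byrnes, Lindquist and McGregor [11]. They found unpredictable behavior in the Kalman filtering equations for parameters that do not come from any stochastic system. Our models are genuine stochastic systems with positive definite noise covariances. Realization theorems for other classes of equations go back to Smale [12], and the strategy of combining network approximation with persistence of invariant sets appears in Vakulenko [13]. The new mechanism here is that the Wasserstein budget constraint evaluates a neural network with one unit per sensor. The filter dictates the activation function and forces every weight to be positive, so we prove a density theorem under these restrictions.

Section 2 defines the recursion and describes its least favorable covariances. Section 3 treats small state dimensions, and Section 4 gives the universality theorems. The longer proofs are in the appendices.

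## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite $n\times n$ matrices. The Bures–Wasserstein distance is given by
$$\mathcal B^2(Q,P)=\operatorname{Tr}\big[Q+P-2(P^{1/2}QP^{1/2})^{1/2}\big].$$
A coordinate is *isolated* in a symmetric matrix if all off-diagonal entries of its row vanish. Smooth means $C^\infty$. The *delay map* of a real function $g$ of $m$ variables is
$$S_g(z_1,\dots,z_m)=\big(g(z_1,\dots,z_m),z_1,\dots,z_{m-1}\big).$$

### 2.2 Problem Setup

The system is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The nominal noises are independent, white and Gaussian, with constant covariances $W$ and $V$.

**Assumption 1.** $W\succ0$, $V\succ0$, and $(A,C)$ is observable.

This implies the standing assumptions of [7]. As in the convergence analysis there, the radius for the measurement noise is zero. The radius for the prior is $\theta>0$. Put $J=C^\top V^{-1}C$ and
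$$F(Q)=Q-QC^\top(CQC^\top+V)^{-1}CQ=Q(I+JQ)^{-1}.$$
Given a pseudo-nominal prior covariance $P\in\mathbb S^{n_x}_{++}$, the filter computes
$$Q^*(P)=\arg\max\{\operatorname{Tr}F(Q):Q\in\mathbb S_+^{n_x},\ \mathcal B(Q,P)\le\theta\}\tag{1}$$
and uses the gain $K(P)=Q^*C^\top(CQ^*C^\top+V)^{-1}$. The DR Riccati recursion is
$$P_{t+1}=\mathcal R(P_t),\qquad \mathcal R(P)=AF(Q^*(P))A^\top+W.\tag{2}$$
In [7], $P_t$ and $\mathcal R$ are denoted by $\hat\Sigma^-_{x,t}$ and $r_{\mathbb D}$. The recursion does not involve the measurements. For $\theta=0$ it is the standard Riccati recursion.

### 2.3 Least Favorable Covariances

Problem (1) is studied in detail in [6]. Appendix A proves the facts that we need.

**Lemma 1.** *Let $P\succ0$, $V\succ0$ and $\theta>0$.*

1. *The maximizer $Q^*$ is unique and depends continuously on $(P,C,V,\theta)$.*
2. *If $J$ is diagonal, every coordinate isolated in $P$ is isolated in $Q^*$ and in $F(Q^*)$.*
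3. *Let $J=\operatorname{diag}(J_i)$ and $P=\operatorname{diag}(p_i^2)$ with $p_i>0$. Then $Q^*=\operatorname{diag}(q_i^2)$, where the numbers $q_i>0$ are characterized by the existence of $\mu>0$ such that*
$$d_i:=q_i-p_i=\frac{\mu q_i}{(1+J_iq_i^2)^2},\qquad \sum_i d_i^2=\theta^2.\tag{3}$$

Call a coordinate *hidden* if $J_i=0$. If there is a hidden coordinate, then $\mu<1$, and every hidden variance is multiplied by the same factor $(1-\mu)^{-2}$. Thus the shared budget $\theta^2$ couples coordinates that are statistically independent.

## 3 Chaos in the Distributionally Robust Kalman Filter

With one state there is no budget to share, and the recursion converges.

**Proposition 1.** *Suppose Assumption 1 holds and $n_x=1$. For every $\theta$, all orbits of (2) converge to a unique fixed point.*

*Proof.* Here $Q^*=(\sqrt P+\theta)^2$ and $J>0$. Hence $\mathcal R(P)=W+A^2Q^*/(1+JQ^*)$ is nondecreasing, concave, bounded and positive at $0$. The ratio $\mathcal R(P)/P$ decreases strictly from $\infty$ to $0$. There is therefore one fixed point, and every orbit approaches it monotonically. ∎

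Now consider
$$A=\begin{bmatrix}0&10\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad W=10^{-8}I_2,\quad V=1,\quad\theta=\tfrac14.\tag{4}$$
From time $2$ on, the nominal measurements are independent and identically distributed, and the standard Kalman gain is constant.

**Theorem 1 (Two-State Chaos).** *The following hold for all $(A,C,W,V,\theta)$ in a neighborhood of (4).*

1. *For every binary sequence $(\omega_t)_{t\ge0}$ there is $P_0\succ0$ such that the first entry of $K(P_t)$ is below $0.15$ when $\omega_t=0$ and above $0.19$ when $\omega_t=1$.*
2. *The map $\mathcal R$ has periodic orbits of every least period.*
3. *The map $\mathcal R$ has a compact forward-invariant set with topological entropy at least $\log2$.*

Appendix B contains the proof. When the variance of the observed state is moderate, the adversary spends almost the whole budget on it. When that variance is very small or very large, much of the budget goes to the hidden state. The hidden state determines the next observed variance, so the recursion folds an interval over itself.

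This example bears on the bound of [7, Theorem 2],
$$\theta_{\max}=\sqrt{\frac{\operatorname{Tr}\bar\Sigma}{1-\phi_N\lambda_{\max}(\bar\Sigma)}}-\sqrt{\operatorname{Tr}\bar\Sigma}.$$
Here $\bar\Sigma$ is an iterate of the standard Riccati map started at $W$. The constant $\phi_N$ must satisfy the conditions of [7, Proposition 1] and $\phi_N\lambda_{\max}(\bar\Sigma)<1$.

**Corollary 1.** *There are a three-state system satisfying Assumption 1 and an admissible $\phi_N$ for which $\theta_{\max}>1$, while $\mathcal R$ has periodic orbits of every least period and positive topological entropy at $\theta=1/4$.*

We verify this in Appendix C. The argument in [7] uses the trace of a matrix inequality as a sufficient condition for that inequality. It also obtains a contraction with the distortion $P_t^{-1}-Q^*(P_t)^{-1}$ held fixed, although this matrix depends on $P_t$.

## 4 Universality of the Distributionally Robust Kalman Filter

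Two states suffice to fold an interval. With more sensors, the whole map can be prescribed to any accuracy.

### 4.1 Realization of Delay Recursions

**Theorem 2 (Universality).** *Let $m,n,r\ge1$ be integers, let $\varepsilon>0$, and let $g_1,\dots,g_n:[0,1]^m\to(0,1)$ be smooth. There are radii $0<\theta_1<\dots<\theta_n$ and a single system satisfying Assumption 1, with $A^{m+1}=0$, that have the following properties.*

*(i) From every initial covariance, the standard Riccati recursion reaches its unique fixed point in $m+1$ steps.*

*For each $j$, when $\theta=\theta_j$, there are a smooth function $\tilde g_j:[0,1]^m\to(0,1)$ and a smooth embedding $\Psi_j:[0,1]^m\to\mathbb S^{n_x}_{++}$ such that:*

*(ii) $\|\tilde g_j-g_j\|_{C^r}<\varepsilon$ and $\mathcal R\circ\Psi_j=\Psi_j\circ S_{\tilde g_j}$;*

*(iii) $P_t\in\Psi_j([0,1]^m)$ for every $P_0\succ0$ and every $t\ge3m+1$;*

*(iv) $K\circ\Psi_j$ is an embedding.*

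By (iii), the delay recursion describes all long-run behavior of the filter, including that of nondiagonal initial covariances. By (iv), all of this behavior is visible in the gain.

The construction starts from the budget used by one sensor. For $s>0$ and $0<\mu\le1$, let $u=u(s,\mu)>0$ solve
$$\sqrt s=\sqrt u\,\Big(1-\frac{\mu}{(1+u)^2}\Big),\tag{5}$$
and put
$$H(s,\mu)=\frac{u}{(1+u)^4},\qquad h(s)=H(s,1).$$
The right side of (5) increases from $0$ to $\infty$ with positive derivative. Hence $u$ and $H$ are well defined and extend smoothly across $\mu=1$. By (3), an observed coordinate with sensor noise variance $\nu$ and prior variance $\nu s$ uses the amount $\mu^2\nu H(s,\mu)$ of the budget.

Define a *positive form* to be a polynomial
$$\ell(z)=c_0+c_1z_1+c_2z_1z_2+\dots+c_mz_1\cdots z_m,\qquad c_0,\dots,c_m>0.$$
A *network* is a finite sum $\mathcal N=\sum_i\nu_i\,h\circ\ell_i$ with positive forms $\ell_i$ and weights $\nu_i>0$. All these parameters must be positive because they will determine variances.

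**Lemma 2 (Positive Networks).** *Let $G_\infty>0$, and let $G-G_\infty$ be smooth with compact support in $(0,\infty)^m$. Fix $r\ge1$ and $Z_0,\varepsilon>0$. There is $b>0$ such that, for every $Z\ge Z_0$, some network satisfies*
$$\|b-\mathcal N-G\|_{C^0([0,Z]^m)}+\|b-\mathcal N-G\|_{C^r([0,Z_0]^m)}<\varepsilon.$$
*The coefficient vectors of its forms can be chosen to span $\mathbb R^{m+1}$.*

It matters that $b$ is independent of $Z$. The constant $b$ will determine the radius, and the radius determines how large a cube must be controlled to obtain (iii). Lemma 2 and Theorem 2 are proved in Appendices D and E.

**Corollary 2 (No Single Critical Radius).** *For every $n\ge2$ there are a system satisfying Assumption 1 with $A^2=0$, and radii $\theta_1<\dots<\theta_{2n}$, with the following property. At each odd-indexed radius, all orbits converge exponentially to one fixed point. At each even-indexed radius, there are at least $n$ attracting fixed points and attracting cycles of all least periods $2,\dots,n$.*

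*Proof.* Apply Theorem 2 with $m=r=1$ and small $\varepsilon$. For odd $j$, take $g_j\equiv1/2$, so that $\tilde g_j$ is a contraction. For even $j$, choose $g_j$ with the required cycles and constant near each of their points. These cycles persist and remain attracting for $\tilde g_j$. Property (iii) and the continuity of $\mathcal R$ transfer both conclusions to $\mathbb S^{n_x}_{++}$. ∎

### 4.2 Realization of Diffeomorphisms

Delay coordinates allow us to pass from scalar recursions to manifolds.

**Theorem 3 (Prescribed Attractors).** *Let $f$ be a smooth diffeomorphism of a closed manifold $M$ of dimension $d\ge1$. Let $\mathcal U$ be a neighborhood of $f$ among $C^r$ diffeomorphisms, where $1\le r<\infty$. There are a system satisfying Assumption 1 with $A^{2d+3}=0$, a radius $\theta>0$, a map $\tilde f\in\mathcal U$, and a $C^r$ embedding $\Phi:M\to\mathbb S^{n_x}_{++}$ such that*
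$$\mathcal R\circ\Phi=\Phi\circ\tilde f.$$
*The manifold $\Phi(M)$ attracts an open neighborhood of itself in $\mathbb S^{n_x}_{++}$, and $K\circ\Phi$ is an embedding. If $f$ is Anosov, then $\tilde f$ can be taken topologically conjugate to $f$.*

The proof is in Appendix F. As an example, take the map $(x,y)\mapsto(2x+y,x+y)$ of the two-dimensional torus. We obtain a system whose standard Kalman gain is constant after seven steps. For an open set of initial covariances, its DR gain approaches a torus of gain matrices on which the evolution is conjugate to this map.

**Remark 1.** Multiplying $W$, $V$, $\theta^2$ and $P_0$ by a common positive constant leaves the gains unchanged, so the radius in Theorem 3 can be given any positive value. The construction does, however, make $\theta^2/\lambda_{\min}(W)$ and some entries of $A$ large. We give no quantitative bound on the number of sensors.

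## 5 Conclusions and Future Work

The DR Riccati recursion is chaotic for an open set of two-state systems. In higher dimensions it realizes any smooth delay recursion on a cube, and any diffeomorphism of a closed manifold, up to a small perturbation. Stability, observability and finite-time convergence of the nominal filter therefore do not ensure simple gain dynamics. We leave open whether universality holds with a single output, and whether it holds when $\theta^2$ is small compared with $\lambda_{\min}(W)$.

## Appendix A Proof of Lemma 1

We have
$$\operatorname{Tr}F(Q)=\min_K\operatorname{Tr}\big[(I-KC)Q(I-KC)^\top+KVK^\top\big],$$
so the objective is concave. The minimizing gain satisfies $I-KC=(I+QJ)^{-1}$. Using the minimizer $K_s$ for $Q+sI$, where $s>0$, gives
$$\operatorname{Tr}F(Q+sI)\ge\operatorname{Tr}F(Q)+s\|I-K_sC\|_F^2>\operatorname{Tr}F(Q).$$
The feasible set is compact, because $\mathcal B(Q,P)\ge|\sqrt{\operatorname{Tr}Q}-\sqrt{\operatorname{Tr}P}|$. Hence a maximizer exists, and the constraint is active at every maximizer.

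Since $X\mapsto\operatorname{Tr}X^{1/2}$ is strictly concave and $P\succ0$, the function $\mathcal B^2(\cdot,P)$ is strictly convex. The midpoint of two distinct maximizers would be a maximizer with inactive constraint. This proves uniqueness.

Along a convergent sequence of data, the maximizers are bounded. Any limit point is feasible for the limit problem and is at least as good as each strictly feasible point of that problem. Strictly feasible points are dense in the feasible set, by convexity. So the limit point is the unique maximizer, which proves part 1.

For part 2, let $U$ be the diagonal matrix that reverses the sign of the isolated coordinate. Then $UPU=P$ and $UJU=J$, so (1) is invariant under $Q\mapsto UQU$. Uniqueness gives $UQ^*U=Q^*$, and hence $UF(Q^*)U=F(Q^*)$.

In part 3, $Q^*$ is diagonal by part 2. Its entries maximize the concave function $\sum_iQ_i/(1+J_iQ_i)$ under the convex constraint $\sum_i(\sqrt{Q_i}-p_i)^2\le\theta^2$. At the maximum, $Q_i\ge p_i^2$, since raising a smaller entry to $p_i^2$ improves the objective and preserves feasibility. Slater's condition holds, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Stationarity reads
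$$(1+J_iq_i^2)^{-2}=\gamma(1-p_i/q_i),$$
which forces $\gamma>0$. Setting $\mu=1/\gamma$ gives (3). ∎

## Appendix B Proof of Theorem 1

**Step 1: an interval map.** Take the data (4), and put $\sigma=10^{-4}$ and $\psi(q)=q/(1+q^2)^2$. For $P=\operatorname{diag}(p^2,\sigma^2)$, Lemma 1 gives
$$\mu=\frac{d_1}{\psi(p+d_1)}<1,\qquad q_2=\sigma+d_2=\frac{\sigma}{1-\mu},\qquad d_1^2+d_2^2=\frac1{16}.$$
Moreover, $\mathcal R(P)=\operatorname{diag}(f(p)^2,\sigma^2)$ with $f(p)=(100q_2^2+\sigma^2)^{1/2}$. The function
$$d\mapsto \frac d{\psi(p+d)}=\frac d{p+d}\big(1+(p+d)^2\big)^2$$
is increasing.

Let $p\in\{0.15,0.5\}$. Both $\psi(0.4)$ and $\psi(0.75)$ exceed $0.29$, and $d_1\le0.25$. Hence $\mu<0.25/0.29<7/8$, so $q_2<8\sigma$ and $f(p)<81\sigma$.

Let $p\in\{0.01,1.5\}$. Both $\psi(0.2)$ and $\psi(1.69)$ are below $0.19$, so $\mu<1$ forces $d_1<0.19$. Hence $d_2^2>0.0264$ and $f(p)>10d_2>1.6$. In summary,
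$$f(0.15),\ f(0.5)<0.01,\qquad f(0.01),\ f(1.5)>1.5.\tag{6}$$

Put $I_0=[0.01,0.15]$ and $I_1=[0.5,1.5]$. The first entry of the gain is $q_1^2/(1+q_1^2)$, with $p\le q_1\le p+1/4$. It is below $0.14$ on $I_0$ and at least $0.2$ on $I_1$.

**Step 2: perturbation.** We use the covering method familiar from [14]. On $\mathbb S^2_{++}$, take the coordinates $p(P)=\sqrt{P_{11}}$ and $e(P)=(P_{12},P_{22}-\sigma^2)$. For the data (4), $e(\mathcal R(P))=0$ for every $P$. Define the boxes
$$X_i=\{P:p(P)\in I_i,\ \|e(P)\|_\infty\le\eta\},\qquad i=0,1.$$
First choose $\eta>0$ small, and then choose a small neighborhood of the data. The boxes lie in $\mathbb S^2_{++}$, and continuity gives the following:

- $\|e(\mathcal R(P))\|_\infty<\eta$ on both boxes;
- $p(\mathcal R(P))<0.01$ on the faces $p=0.15$ and $p=0.5$;
- $p(\mathcal R(P))>1.5$ on the faces $p=0.01$ and $p=1.5$;
- the first entry of the gain is below $0.15$ on $X_0$ and above $0.19$ on $X_1$.

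**Step 3: itineraries.** Let $\omega$ have period $n$. On the box $\prod_{t\in\mathbb Z/n\mathbb Z}X_{\omega_t}$, consider the $3n$ real functions
$$p(\mathcal R(P_t))-p(P_{t+1}),\qquad e(\mathcal R(P_t))-e(P_{t+1}).$$
The first has opposite signs on the two faces belonging to the coordinate $p(P_t)$. Each component of the second has opposite signs on the two faces belonging to the same component of $e(P_{t+1})$. The Poincaré–Miranda theorem gives a common zero, which is a periodic orbit with itinerary $\omega$. If $n$ is the least period of $\omega$, it is also the least period of the orbit, because the boxes are disjoint.

The set of points whose forward orbits stay in $X_0\cup X_1$ is compact and forward invariant. Its itinerary map is continuous, and the image contains all periodic sequences. The image is therefore the full two-symbol shift, whose entropy is $\log2$. This proves all three claims. ∎

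## Appendix C Proof of Corollary 1

Add an independent observed state to (4), giving the data $A\oplus0$, $C\oplus1$, $W\oplus L$ and $V\oplus1$, with $L\ge20$. The set of matrices $\operatorname{diag}(p^2,\sigma^2,L)$ is invariant. On it, (3) gives $d_3^2<\psi(q_3)^2<L^{-3}$.

The upper bounds in (6) are proved as before. For the lower bounds, we now have $d_2^2>0.0264-L^{-3}>0.16^2$. Thus (6) holds. Step 3 of Appendix B, applied to the coordinate $p$ alone, gives all periods and positive entropy.

Fix a block length $N\ge3$. In the notation of [7, Section 4.2], the conditions on $\phi_N$ are
$$0<\phi_N<\tilde\phi_N,\qquad\Omega_{\phi_NI}\succ0,\qquad\phi_N\lambda_{\max}(\bar\Sigma)<1.$$
All matrices involved split over the two subsystems. For the subsystem (4), the first two conditions hold on some interval $(0,\phi_0)$ independent of $L$, because $\Omega_{\phi I}\to\Omega_N\succ0$ as $\phi\to0$.

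For the added state, $\mathcal L_N=\mathcal H_N$ is $\sqrt L$ times the upper shift matrix. Also $\mathcal D_N=I$, and $\mathcal O_N=\mathcal O_N^R=\mathcal J_N$ is the last unit vector. This subsystem therefore has $\tilde\phi_N=1+1/L$ and $\Omega_{\phi I}=1-\phi$.

Finally, $\lambda_{\max}(\bar\Sigma)=L$. For $L>1/\phi_0$, every $\phi_N\in(0,1/L)$ is thus admissible. Each such choice with $\phi_N\ge1/(2L)$ gives $\theta_{\max}\ge(\sqrt2-1)\sqrt L>1$. ∎

## Appendix D Proof of Lemma 2

Write $\|\cdot\|_*$ for the sum of the supremum norm on $[0,\infty)^m$ and the $C^r$ norm on $[0,Z_0]^m$.

**Step 1: the activation function.** For $\mu=1$, equation (5) reads $s=u^3(2+u)^2/(1+u)^4$. Thus $h(s)=O(s^{1/3})$ at $0$ and $h(s)=O(s^{-3})$ at $\infty$. The constants
$$M_0=\int_0^\infty h(s)\frac{ds}s,\qquad M_1=\int_0^\infty h(s)\,ds$$
are finite and positive. Direct differentiation gives
$$s\frac d{ds}=\frac{u^2+3u+2}{u^2+3u+6}\;u\frac d{du},\qquad u\frac{dh}{du}=\frac{1-3u}{1+u}\,h.$$
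The rational functions of $u$ that are bounded on $[0,\infty)$ form an algebra closed under $u\,d/du$. By induction, there are constants $C_k$ with
$$|s^kh^{(k)}(s)|\le C_kh(s)\qquad(s>0,\ k\ge0).\tag{7}$$

**Step 2: reciprocals of positive forms.** Put $\zeta_k=z_1\cdots z_k$, $\ell_*=1+\sum_k\zeta_k$ and $\xi=\zeta/\ell_*$. The map $z\mapsto\xi$ is a diffeomorphism from the open orthant onto the interior of the simplex $\Delta=\{\xi\ge0:\sum_k\xi_k\le1\}$. It sends the boundary of the orthant into $\partial\Delta$. Hence
$$G-G_\infty=\varphi(\xi)/\ell_*\quad\text{on }[0,\infty)^m$$
for a smooth $\varphi$ supported in the interior of $\Delta$.

We differentiate with respect to the weights, as in [15]. Consider the closed span in $C^r(\Delta)$ of the functions $(1+a\cdot\xi)^{-1}$ with $\|a\|_\infty<1/2$. It contains their derivatives in $a$ at $a=0$, which are nonzero multiples of all the monomials in $\xi$. It therefore contains $\varphi$.

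Now $\ell_*(1+a\cdot\xi)=1+\sum_k(1+a_k)\zeta_k$ is a positive form, and $\ell_*\ge1$. We obtain finitely many positive forms $\ell_j\ge1$ and nonzero real numbers $\beta_j$ with
$$\Big\|G-G_\infty-\sum_j\frac{\beta_j}{\ell_j}\Big\|_*<\frac\varepsilon3.\tag{8}$$

**Step 3: giving all weights the same sign.** For $s,\Lambda>0$, a change of variables gives
$$-\frac{M_1}s=-\int_0^\infty h(\lambda s)\,d\lambda,\tag{9}$$
$$\frac{M_1}s=\Lambda M_0-\int_0^\Lambda\Big(\frac\Lambda\lambda-1\Big)h(\lambda s)\,d\lambda+e_\Lambda(s),\tag{10}$$
where $e_\Lambda(s)=\int_\Lambda^\infty(1-\Lambda/\lambda)h(\lambda s)\,d\lambda$. By (7),
$$\sup_{s\ge1}|e_\Lambda^{(k)}(s)|\le C_k\int_\Lambda^\infty h(s)\,ds\longrightarrow0\qquad(\Lambda\to\infty).$$

In (8), use (9) for the terms with $\beta_j<0$ and (10) for those with $\beta_j>0$. Fix $\Lambda$ large and drop the remainders. This gives a constant $b\ge G_\infty$ and continuous functions $\rho_j$, with $0\le\rho_j(\lambda)\le\mathrm{const}\cdot(1+1/\lambda)$, such that
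$$\Big\|G-b+\sum_j\int_0^\infty\rho_j(\lambda)\,h(\lambda\ell_j)\,d\lambda\Big\|_*<\frac{2\varepsilon}3.$$
None of these choices depends on $Z$.

**Step 4: discretization.** Fix $Z$. On $[0,Z]^m$, each $\ell_j$ takes values in a compact subset of $[1,\infty)$. By (7) and the decay of $h$, restricting the integrals to a large compact interval in $(0,\infty)$ causes an arbitrarily small error in $C^r([0,Z]^m)$. Riemann sums for the restricted integrals converge in the same norm. Their weights are nonnegative and each $\lambda\ell_j$ is a positive form, so discarding zero terms leaves a network.

Finally, add $m+1$ terms with linearly independent positive coefficient vectors and sufficiently small weights. ∎

## Appendix E Proof of Theorem 2

**Step 1: the target.** Let $D_j=[2j-1,2j]^m$. Choose a smooth $G:\mathbb R^m\to(1,2)$ that equals $3/2$ outside a compact subset of $(0,\infty)^m$ and satisfies
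$$G(z)=1+g_j\big(z-(2j-1)\mathbf 1\big)\qquad(z\in D_j).$$
Decrease $\varepsilon$ so that $1+\varepsilon<G<2-\varepsilon$. Lemma 2 with $Z_0=2n$ provides $b$. Set
$$\theta_j^2=b+2j-2,\qquad Z=\max\{2n,(\theta_n+1)^2\}.$$
Take the network $\mathcal N=\sum_{i=1}^{n_y}\nu_i\,h\circ\ell_i$ that the lemma gives for this $Z$, and let $c_{i,0},\dots,c_{i,m}$ be the coefficients of $\ell_i$. The functions $G_{j,0}=\theta_j^2-\mathcal N$ satisfy
$$G_{j,0}([0,Z]^m)\subset(2j-1,2j),\qquad\|G_{j,0}-(G+2j-2)\|_{C^r(D_j)}<\varepsilon.\tag{11}$$

**Step 2: the system.** Index the states by pairs $(i,k)$ with $1\le i\le n_y$ and $0\le k\le m$, and call $k$ the *level*. For $\delta\in(0,1)$, define the scales
$$\sigma_{i,0}=\nu_i,\qquad\sigma_{i,k}=\delta^3\quad(0<k<m),\qquad\sigma_{i,m}=\frac{\delta^2}{n_yc_{i,m}}.$$
The system consists of $n_y$ independent delay lines:
$$x^{i,k}_{t+1}=\delta\sqrt{\frac{\sigma_{i,k}}{\sigma_{i,k+1}}}\;x_t^{i,k+1}+w_t^{i,k}\quad(k<m),\qquad x_{t+1}^{i,m}=w_t^{i,m},\qquad y^i_t=x_t^{i,0}+v_t^i.$$
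Its noise covariances are $W=\operatorname{diag}(\sigma_{i,k}c_{i,k})$ and $V=\operatorname{diag}(\nu_i)$.

Clearly $A^{m+1}=0$. The matrix $CA^k$ reads level $k$ with nonzero coefficients, so Assumption 1 holds. The matrix $J$ is diagonal, and the hidden coordinates are those of level $k\ge1$.

**Step 3: every orbit becomes diagonal.** The rows of $A$ at level $m$ vanish, so the coordinates of level $m$ are isolated in $P_t$ for $t\ge1$. If $(i,k+1)$ is isolated in $P_t$, it is isolated in $F(Q^*(P_t))$ by Lemma 1. Then $(i,k)$ is isolated in $P_{t+1}$. Thus the coordinates of level $k$ are isolated for $t\ge m+1-k$, and $P_t$ is diagonal for $t\ge m+1$.

The same induction applies when $\theta=0$. In that case the measurement update leaves the variance of an isolated hidden coordinate unchanged. The variances at level $k$ are therefore constant and independent of $P_0$ for $t\ge m+1-k$. This proves (i).

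**Step 4: the diagonal recursion.** Let $\theta=\theta_j$, and let $P$ be diagonal with entries $P_{i,k}$. With $\mu\in(0,1)$ from (3), define $z_0=z_0(P)>0$ by
$$\mu=1-\delta/\sqrt{z_0}.\tag{12}$$
Every hidden variance is multiplied by $z_0/\delta^2$ and is then unchanged by $F$. Hence $\mathcal R(P)$ is diagonal, with
$$\frac{\mathcal R(P)_{i,m}}{\sigma_{i,m}}=c_{i,m},\qquad\frac{\mathcal R(P)_{i,k}}{\sigma_{i,k}}=c_{i,k}+z_0\frac{P_{i,k+1}}{\sigma_{i,k+1}}\quad(k<m).\tag{13}$$
This is Horner's scheme for a positive form. For $z\in[0,Z]^m$, put
$$\ell_{i,k}(z)=c_{i,k}+c_{i,k+1}z_1+\dots+c_{i,m}z_1\cdots z_{m-k},\qquad\Psi(z)=\operatorname{diag}\big(\sigma_{i,k}\ell_{i,k}(z)\big).$$
Then $\ell_{i,0}=\ell_i$ and $\ell_{i,m}=c_{i,m}$, and (13) gives
$$\mathcal R(\Psi(z))=\Psi(z_0,z_1,\dots,z_{m-1}),\qquad z_0=z_0(\Psi(z)).\tag{14}$$

**Step 5: the budget equation.** At $P=\Psi(z)$, we add the contributions to $\sum d_i^2$ from level $m$, the intermediate levels and level $0$. Conditions (3) reduce to
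$$\mu^2\Big[z_0+\delta z_0\sum_i\sum_{0<k<m}\ell_{i,k}(z)+\sum_i\nu_iH(\ell_i(z),\mu)\Big]=\theta_j^2,\tag{15}$$
with $\mu$ given by (12).

The network is already fixed, and we now let $\delta\to0$. The left side of (15) is smooth in $(z_0,z,\delta)$ near the compact set $[1,2n]\times[0,Z]^m\times\{0\}$. At $\delta=0$ it equals $z_0+\mathcal N(z)$. Its derivative in $z_0$ is then $1$, and the solution is $G_{j,0}(z)$.

By the implicit function theorem and compactness, (15) has a smooth solution $z_0=G_{j,\delta}(z)$ for all small $\delta$, and
$$G_{j,\delta}\to G_{j,0}\quad\text{in }C^r([0,Z]^m).$$
For small $\delta>0$, both statements in (11) hold for every $G_{j,\delta}$. In particular $G_{j,\delta}>1$, so the associated $\mu$ lies in $(0,1)$. Since (3) is sufficient for optimality,
$$z_0(\Psi(z))=G_{j,\delta}(z)\qquad(z\in[0,Z]^m).\tag{16}$$

For $z\in[0,1]^m$, define
$$\Psi_j(z)=\Psi\big(z+(2j-1)\mathbf1\big),\qquad\tilde g_j(z)=G_{j,\delta}\big(z+(2j-1)\mathbf1\big)-(2j-1).$$
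Then (11), (14) and (16) give (ii).

**Step 6: embeddings.** The coefficient vectors of the $\ell_i$ span $\mathbb R^{m+1}$, and $z\mapsto(z_1,z_1z_2,\dots,z_1\cdots z_m)$ is a diffeomorphism of the open orthant. Therefore $z\mapsto(\ell_i(z))_i$ embeds $D_j$, and so does $\Psi$.

The nonzero entries of $K(\Psi(z))$ are $u_i/(1+u_i)$, where
$$u_i=u\big(\ell_i(z),\,1-\delta/\sqrt{G_{j,\delta}(z)}\big).$$
As $\delta\to0$, the map $(u_i)_i$ converges in $C^1(D_j)$ to $(u(\ell_i,1))_i$. The limit is an embedding because $\partial_su>0$. Embeddings of a compact cube form a $C^1$-open set, so (iv) holds for small $\delta$. Fix one such $\delta$ for all $j$.

**Step 7: every orbit enters the cube.** Take any $P_0\succ0$, and put $z^{(t)}=z_0(P_t)$ for $t\ge m+1$. Each coordinate of level $m$ has prior variance $\delta^2/n_y$. These coordinates alone use the budget
$$\mu^2z^{(t)}=\big(\sqrt{z^{(t)}}-\delta\big)^2\le\theta_j^2.$$
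Hence $0<z^{(t)}\le Z$. Applying (13) $m$ times gives
$$P_t=\Psi\big(z^{(t-1)},\dots,z^{(t-m)}\big)\qquad(t\ge2m+1).$$
By (16), $z^{(t)}\in(2j-1,2j)$ for $t\ge2m+1$. Therefore $P_t\in\Psi(D_j)$ for $t\ge3m+1$, which is (iii). ∎

## Appendix F Proof of Theorem 3

We use two classical results.

*Delay embedding* [16]. Suppose that a smooth diffeomorphism $f$ of a closed $d$-manifold has finitely many periodic points of period at most $2d+1$. Suppose also that, at each of them, the derivative of the return map has distinct eigenvalues different from $1$. Then $(\varphi,\varphi\circ f,\dots,\varphi\circ f^{2d})$ is an embedding for some smooth real function $\varphi$. Such diffeomorphisms are dense, by the Kupka–Smale theorem and a local perturbation of the eigenvalues.

*Persistence* [17; 18, Theorem 4.1]. Let $S$ be a smooth diffeomorphism of $\mathbb R^m$, and let $E$ be a smooth embedding of $M$ with $S\circ E=E\circ f$. Write $D^\perp S$ for the induced derivative on the normal bundle of $E(M)$. Fix a metric on $M$ and put $\Gamma=\max\{1,\sup\|Df^{-1}\|\}$. Suppose that
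$$\Gamma^{rt}\sup\|D^\perp S^t\|<1\quad\text{for some }t\ge1.\tag{17}$$
Then every diffeomorphism sufficiently $C^r$-close to $S$ has an asymptotically stable invariant manifold, parametrized by an embedding $C^r$-close to $E$. The induced diffeomorphism of $M$ is $C^r$-close to $f$.

**Step 1: delay coordinates.** After a perturbation within $\mathcal U$, we may assume that the embedding theorem applies to $f$. Rescale $\varphi$ to take values in $(0,1)$, and put $k=2d+1$. Then
$$E=(\varphi,\varphi\circ f^{-1},\dots,\varphi\circ f^{-k+1})$$
is an embedding. Choose a smooth $g_0:\mathbb R^k\to\mathbb R$ with $g_0\circ E=\varphi\circ f$. Then $S_{g_0}\circ E=E\circ f$.

**Step 2: normal contraction.** Fix $0<\rho<\Gamma^{-r}$. We modify $g_0$ off $E(M)$ so that the normal derivatives decay at rate $\rho$.

Let $N_x$ be the normal space at $E(x)$, and let $\Pi_x$ be the orthogonal projection onto it. Along an orbit $x_t=f^t(x)$, consider the linear system with scalar input $\alpha_t$,
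$$\eta_{t+1}=\Pi_{x_{t+1}}\big(DS_{g_0}(E(x_t))\eta_t+\alpha_te_1\big),\qquad\eta_t\in N_{x_t},\tag{18}$$
and with stage cost $\rho^{-2t}(|\eta_t|^2+\alpha_t^2)$.

Every $\eta_0$ can be steered to zero in $k$ steps. To see this, let $\xi_t\in\mathbb R^k$ be $\eta_0$ shifted $t$ places with zeros inserted, and take $\alpha_t=-Dg_0(E(x_t))\xi_t$. Since $DS_{g_0}$ preserves the tangent bundle of $E(M)$, the vectors $\eta_t=\Pi_{x_t}\xi_t$ solve (18), and they vanish for $t\ge k$. By compactness, the total cost of this control is at most $c|\eta_0|^2$, with $c\ge1$ independent of $x$.

Let $\mathcal V_n(x,\eta)$ be the optimal cost over $n\ge1$ stages. It is a quadratic form in $\eta$ that depends smoothly on $x$, and
$$|\eta|^2\le\mathcal V_n(x,\eta)\le c|\eta|^2.$$
We now use a horizon argument from predictive control [19]. On an optimal $n$-stage trajectory, some $t<n$ satisfies $\rho^{-2t}|\eta_t|^2\le c|\eta|^2/n$. Switching at that time to the control above shows that
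$$\mathcal V_{n+1}(x,\eta)\le\mathcal V_n(x,\eta)+\frac{c^2}n|\eta|^2.$$

Fix $n\ge c^2$. The first optimal input for $n+1$ stages has the form $\alpha_0=\kappa_x\cdot\eta$, where $\kappa$ is a smooth normal vector field. For this input, the Bellman equation gives
$$|\eta|^2+\alpha_0^2+\rho^{-2}\mathcal V_n(f(x),\eta_1)=\mathcal V_{n+1}(x,\eta)\le\mathcal V_n(x,\eta)+|\eta|^2.$$
Thus $\mathcal V_n(f(x),\eta_1)\le\rho^2\mathcal V_n(x,\eta)$.

Using a tubular neighborhood, add to $g_0$ a smooth function that vanishes on $E(M)$ and has gradient $\kappa$ there. The resulting function $g_1$ satisfies $S_{g_1}\circ E=E\circ f$. Its normal derivative is the closed loop of (18), so
$$\|D^\perp S_{g_1}^t\|\le\sqrt c\,\rho^t.$$

**Step 3: invertibility.** Put $m=k+1$ and $E'=(E,\varphi\circ f^{-k})$. Choose a smooth $\beta:\mathbb R^k\to\mathbb R$ with $\beta\circ E=\varphi\circ f^{-k}$, and define
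$$g^\tau(z,z_m)=g_1(z)+\tau\big(z_m-\beta(z)\big),\qquad z\in\mathbb R^k.$$
Then $S_{g^\tau}\circ E'=E'\circ f$ for every $\tau$.

Let $\pi$ delete the last coordinate, and let $\Theta(z)=(g_1(z),z)$. For $\tau=0$ we have
$$S_{g^0}^t=\Theta\circ S_{g_1}^{t-1}\circ\pi.$$
The map $\pi$ sends $E'(M)$ to $E(M)$, and $\Theta$ sends $E(M)$ to $E'(M)$. Hence $\|D^\perp S_{g^0}^t\|=O(\rho^t)$, and the inequality in (17) holds for some $t$. By continuity it also holds for a small $\tau>0$, which we fix. Since $\partial_mg^\tau=\tau$, the map $S_{g^\tau}$ is a diffeomorphism of $\mathbb R^m$.

**Step 4: realization.** Choose a smooth $g:[0,1]^m\to(0,1)$ that equals $g^\tau$ on a neighborhood $O\subset(0,1)^m$ of $E'(M)$. Apply Theorem 2 to this single target. It gives a system with $A^{2d+3}=0$, a radius, an approximation $\tilde g$ and an embedding $\Psi_1$.

Let $\chi$ be a fixed smooth cutoff supported in $O$ and equal to $1$ near $E'(M)$. If $\varepsilon$ is small, the function $g^\tau+\chi(\tilde g-g)$ has last partial derivative at least $\tau/2$. Its delay map is therefore a diffeomorphism. This diffeomorphism is $C^r$-close to $S_{g^\tau}$ and agrees with $S_{\tilde g}$ near $E'(M)$.

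By persistence, there are an embedding $\tilde E$ and a map $\tilde f\in\mathcal U$ such that $S_{\tilde g}\circ\tilde E=\tilde E\circ\tilde f$. Moreover, $\tilde E(M)$ attracts an open neighborhood $O'$ of itself in the cube.

Set $\Phi=\Psi_1\circ\tilde E$. The conjugacy and the claim about $K\circ\Phi$ follow from parts (ii) and (iv) of Theorem 2. By (iii) and Lemma 1, the map $\Psi_1^{-1}\circ\mathcal R^{3m+1}$ is defined and continuous on all of $\mathbb S^{n_x}_{++}$. The preimage of $O'$ under it is an open neighborhood of $\Phi(M)$ that is attracted to $\Phi(M)$.

Finally, Anosov diffeomorphisms are $C^1$-structurally stable [20]. If $f$ is Anosov, shrink $\mathcal U$ at the outset so that all its members are topologically conjugate to $f$. ∎
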